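# On the worst-case power of ℓ² distances between empirical distribution functions, with applications to the binary tree test

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two samples of comparable sizes, $n$ observations in all, are drawn from continuous distributions. The Kolmogorov–Smirnov test detects every alternative whose Kolmogorov distance $\delta$ satisfies $n\delta^2\to\infty$. We determine how close an average squared distance can come to this. Consider any positive semidefinite quadratic rank statistic with null mean $m=O(\log^2 n)$ and, after centring, a continuous null limit law. We construct an alternative that raises it by at most $(4\pi^2+o(1))\,mN\delta^2/\log^2 n$ when this quantity is bounded, where $N=n_1n_2/n$. The constant is best possible when $1\ll m\ll\log^2 n$. Among statistics with a continuous standardised null limit, matching Kolmogorov–Smirnov therefore requires a mean of order at least $\log^2 n$ standard deviations, and this order suffices. We also find the exact limiting worst-case power of the binary tree test of Caron, Holmes and Rio. It loses a factor of order $\log n$ in $\delta^2$. Among quadratic statistics with the same null mean and limit law, the best possible improvement is a factor $2\pi^2/(9\log^2 2)\approx4.56$.

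**Key-words:** two-sample test, quadratic rank statistic, binary tree, minimax power

## 1 Introduction

Most omnibus two-sample tests measure the difference $\hat F_X-\hat F_Y$ of the empirical distribution functions either by its maximum or by a weighted sum of squares. The maximum comes with a uniform guarantee. By the inequality of Dvoretzky et al. (1956), its power tends to one as soon as $\sqrt n\,\|F_X-F_Y\|_\infty\to\infty$. Caron, Holmes and Rio (2012) proposed a sum of squares $T$ built on a binary partition of the pooled sample. They derived its null law and showed that $\liminf T/n>0$ under a fixed alternative, with an unspecified constant. In their simulations $T$ gains on the Kolmogorov–Smirnov test for scale and tails, and gives up almost nothing for location.

In this paper we ask how much of the uniform guarantee such a statistic can retain. The statistic $T$ has an unusual feature: its null variance stays bounded while its null mean grows like $\log_2 n$. We show that the ratio of mean to standard deviation limits the worst-case power of every ℓ² rank statistic with a continuous standardised null limit. We give the sharp form of this limit and locate $T$ relative to it.

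It is known that no test has high power in all directions (Janssen, 2000). Ermakov (2018) describes the consistent sequences of alternatives for several regular families of one-sample quadratic tests, with separation measured in $L^2$. Our bound concerns Kolmogorov separation, where a root-$n$ test exists, and it holds for arbitrary matrices varying with $n$. We know of no earlier bound of this kind.

The linear algebra step adapts the singular value bound for factorisations of the partial sum matrix (Li and Miklau, 2013). Henzinger et al. (2022) used that bound in differential privacy, obtained the constant $1/\pi^2$, and compared the optimum with a binary tree. Here the extremal functions must also be admissible alternatives, and the ranks must be controlled far outside the contiguous range. Our two couplings are in the spirit of Chung and Romano (2013) and of Pyke and Shorack (1968). Our optimal statistic reweights the cosine components of Durbin and Knott (1972).

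Section 2 states the general bound, its sharpness, and the power of $T$. Section 3 treats fixed alternatives and shifts in location. Section 4 extends the bound to kernel tests, and Section 5 is a discussion. The proofs are in the Appendix.

## 2 The power of ℓ² distances for two-sample tests

Let the samples be independent, of sizes $n_1,n_2$, with continuous distribution functions $F_X,F_Y$. Put
$$n=n_1+n_2,\qquad N=n_1n_2/n,\qquad L=\lfloor\log_2n\rfloor .$$
We assume throughout that $\alpha_n=n_1/n\to\alpha\in(0,1)$. We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm.

Let $R(i/n)$ be the value of $\hat F_X-\hat F_Y$ at the $i$th smallest pooled observation, with $R(0)=0$. For a function $r$ on the grid $\{0,1/n,\dots,1\}$, define $\nabla r\in\mathbb R^n$ by
$$(\nabla r)_i=\sqrt{(n-1)N}\,\big(r(i/n)-r((i-1)/n)\big).$$
Set $\eta=\nabla R$. If $\xi_i$ indicates that the $i$th smallest observation is an $X$, then $\eta=\kappa(\xi-\alpha_n\mathbf 1)$ with $\kappa^2=(n-1)/N$. Always $|\eta|^2=n-1$. Under $H_0:F_X=F_Y$, the vector $\eta$ is centred with covariance $I-\mathbf 1\mathbf 1^\top/n$.

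**Definition 1** *An ℓ² statistic is $S=Q(\eta):=\eta^\top Q\eta$, where $Q$ is a nonrandom positive semidefinite matrix with $Q\mathbf 1=0$. Its null mean is $m=\operatorname{tr}Q$. For a fixed real number $q$, its worst-case power at distance $\delta$ is*
$$\beta_n(S,\delta)=\inf\{\Pr(S>m+q):\ \|F_X-F_Y\|\ge\delta\}.$$

These are all the squared Euclidean seminorms of $R$. They include the Cramér–von Mises, Anderson–Darling and Neyman smooth rank statistics.

They also include $T$. Start from the cell $\{1,\dots,n\}$ at level 0, and split each cell $B$ into its first $\lfloor|B|/2\rfloor$ ranks and the rest. Write $x(B)=\sum_{i\in B}x_i$ and
$$\chi_k(x)=\sum_{B\text{ at level }k}x(B)^2/|B|,\qquad \chi_k=\chi_k(\eta).$$
Substituting the weights of Caron et al. (2012) gives
$$T=\sum_{k=0}^{L-1}2^{-k}(\chi_{k+1}-\chi_k)=\sum_{k=1}^{L}2^{-k}\chi_k+2^{-L}\chi_L. \tag{1}$$
The null mean of $T$ is $L$. Under $H_0$, $T-L$ converges in law to $Z_T=\sum_{k\ge0}2^{-k}(\chi^2(2^k)-2^k)$, with independent terms.

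Our main result applies to every choice of $Q$.

**Proposition 1** *Let $S_n$ be ℓ² statistics with null means $m_n=O(\log^2n)$. Assume that under $H_0$, $S_n-m_n$ converges in law to a variable $Z$ with continuous distribution function. If*
$$\frac{4\pi^2\,m_nN\delta_n^2}{\log^2n}\longrightarrow t\in[0,\infty), \tag{2}$$
*then $\limsup\beta_n(S_n,\delta_n)\le\Pr(Z+t>q)$. The proof is given in Appendix A.2.*

In particular, if $m_n=o(\log^2n)$, we can have $t=0$ and $N\delta_n^2\to\infty$. There are then alternatives which Kolmogorov–Smirnov detects with probability tending to one, while the power of $S_n$ does not asymptotically exceed its level.

Both the constant and the threshold $\log^2n$ are sharp. Below, $W_1,W_2,\dots$ are independent standard normal variables.

**Proposition 2** *(a) Let $(\lambda_j)$ be positive and square summable, and let $Z=\sum_j\lambda_j(W_j^2-1)$. Let $m_n\to\infty$ with $m_n=o(\log^2n)$. For large $n$ there are ℓ² statistics $S_n^*$ with null mean $m_n$ such that $S_n^*-m_n$ converges in law to $Z$ under $H_0$, and*
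$$\beta_n(S_n^*,\delta_n)\to\Pr(Z+t>q)\quad\text{whenever (2) holds.}$$

*(b) The reweighted tree statistic $T'=\sum_{k=1}^L\min(k^2,L)\,2^{-k}\chi_k$ has null mean asymptotic to $L^2$ and, after centring, a continuous null limit law. Moreover $\beta_n(T',\delta_n)\to1$ whenever $N\delta_n^2\to\infty$.*

*The proof is given in Appendix A.4.*

When $S_n$ is scaled to have null variance one, $2m_n^2$ is its number of degrees of freedom in the usual two-moment chi-squared fit. So, among statistics with a continuous standardised null limit, order $\log^4n$ degrees of freedom are necessary and sufficient to attain the Kolmogorov–Smirnov rate.

**Proposition 3** *If $18N\delta_n^2/\log_2n\to s\in[0,\infty)$, then $\beta_n(T,\delta_n)\to\Pr(Z_T+s>q)$. The proof is given in Appendices A.2 and A.4.*

Now take $m_n=L$ and $Z=Z_T$ in Propositions 1 and 2. To reach the limiting worst-case power $\Pr(Z_T+s>q)$ with $s>0$, the required separations are those of Table 1. Their ratio is $2\pi^2/(9\log^22)\approx4.56$. Thus $T$ has the optimal order for its null law, and its constant can be improved by exactly this factor without changing its asymptotic critical values.

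| Statistic | Required $N\delta^2$, to first order |
|---|---|
| Binary tree statistic $T$ | $s\log_2n\,/\,18$ |
| Best ℓ² statistic with the null mean and limit law of $T$ | $s\log^2(2)\log_2n\,/\,(4\pi^2)$ |

Table 1: Separation needed for a given worst-case power.

## 3 Fixed alternatives and shifts in location

Let $F=\alpha F_X+(1-\alpha)F_Y$ and $h=(F_X-F_Y)\circ F^{-1}$, so that $\|h\|=\|F_X-F_Y\|$. For a dyadic interval $J=[u,v]\subset[0,1]$ put $\gamma_J=2h(\frac{u+v}2)-h(u)-h(v)$, and let
$$\mathcal E(h)=\sum_J\gamma_J^2,\qquad e=\frac{\mathcal E(h)}{4\|h\|^2}. \tag{3}$$
The null limits of $T-L$ and of $4N\|R\|^2$ both have upper tails $\exp(-x/2+o(x))$. By the next result, $e$ is therefore the approximate efficiency of $T$ relative to Kolmogorov–Smirnov in the sense of Bahadur (1960).

**Proposition 4** *For fixed continuous $F_X\ne F_Y$, we have $T/N\to\mathcal E(h)$ almost surely. Moreover:*

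*(a) $\inf\{\mathcal E(h):\|F_X-F_Y\|\ge\delta\}\sim9\delta^2/\log_2(1/\delta)$ as $\delta\to0$.*

*(b) If the two laws have a monotone likelihood ratio, then $e\ge3/4$. The constant is best possible, even among shifts of a log-concave density.*

*(c) If $\alpha=1/2$ and the two laws are shifts of a symmetric unimodal density, then $e\ge1$.*

*(d) The infimum of $e$ over shifts of unimodal densities is $0$.*

*The proof is given in Appendix A.5.*

Part (a) identifies the best constant in Proposition 2 of Caron et al. (2012), which in their notation is $c_2=(1-\alpha)^2\mathcal E(h)$, for small Kolmogorov distances. Parts (b) to (d) delimit their empirical finding on location. Part (b) is an analogue of the bound of Hodges and Lehmann (1956) for the Wilcoxon test. It is approached by small shifts of an asymmetric Laplace law with one third of its mass to the left of the mode.

## 4 Extension to kernel tests

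The obstruction persists when the matrix depends on the pooled observations.

**Proposition 5** *Let $S_n=Q_n(\eta)$, where $Q_n$ is a measurable function of the ordered pooled sample. Assume that $Q_n$ is positive semidefinite, that $Q_n\mathbf 1=0$, that its eigenvalues are bounded by a constant, and that $\operatorname{tr}Q_n\le m_n$ for numbers $1\le m_n=O(\log^2n)$. Suppose that (2) holds with $t=0$.*

*Then for large $n$ there is an alternative on $[0,1]$ at Kolmogorov distance $\delta_n$ which can be coupled with two uniform samples as follows. The pooled samples coincide with probability tending to one, and the two values of $S_n$ differ by $o_P(1)$. The proof is given in Appendix A.2.*

For the squared maximum mean discrepancy multiplied by $N$ (Gretton et al., 2012), $Q_n$ is the centred Gram matrix divided by $n-1$. Proposition 5 thus covers uniformly bounded kernels, including kernels tuned on the pooled sample, for every $\delta_n=o(\log n/\sqrt n)$.

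Consider a critical value computed from the pooled sample, such as a permutation quantile. If $S_n$ minus this value has a continuous limit law for uniform samples, then the limiting power at the alternative of Proposition 5 equals the limiting level.

## 5 Discussion

Replacing the maximum by an average has a worst-case price of order $\log^2n/m$ in the squared Kolmogorov distance, in the range $1\ll m\ll\log^2n$ of Proposition 2. The divergent null mean of $T$ is thus useful, since it removes one of the two logarithms. The reweighting $T'$ removes the other.

These are asymptotic worst-case statements, and they do not conflict with the good behaviour of $T$ at the smooth alternatives simulated by Caron et al. (2012). We have not treated ties, very unequal sample sizes, or more than two samples.

## A Proofs

### A.1 Preliminaries

Except in A.5, we write $\alpha$ for $\alpha_n$, also in the definitions of $F$ and $h$. Constants $C$ do not depend on $n$ or on the alternative. "With high probability" means with probability tending to one. We set
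$$\varepsilon=L^{-5},\qquad K=\lfloor\log_2(\sqrt n\,L^{-10})\rfloor,\qquad M=2^K,\qquad K'=\lceil\log_2(L\sqrt n)\rceil .$$
Then $K\sim L/2$ and $K'-K=O(\log L)$.

For rank statistics we may transform the data by $F$. The two distribution functions become $G_1(u)=u+(1-\alpha)h(u)$ and $G_2(u)=u-\alpha h(u)$ on $[0,1]$. In particular $h$ is $C$-Lipschitz.

*Null moments.* For symmetric $Q$,
$$\operatorname{Var}_0Q(\eta)\le C\operatorname{tr}Q^2. \tag{4}$$
Indeed $\eta_i^2$ is an affine function of $\eta_i$, so the diagonal part has variance at most $C\sum Q_{ii}^2$. The identity $\sum\eta_i=0$ gives $\mathbb E_0\eta_1^2\eta_2\eta_3=O(n^{-1})$ and $\mathbb E_0\eta_1\eta_2\eta_3\eta_4=O(n^{-2})$. Expanding the square of the off-diagonal part and applying Cauchy–Schwarz gives (4).

We also use the permutation central limit theorem (Hájek and Šidák, 1967). If $v_1,\dots,v_J$ are orthonormal, orthogonal to $\mathbf 1$, and have entries tending uniformly to zero, then $(\langle\eta,v_j\rangle)_{j\le J}$ is asymptotically standard normal under $H_0$.

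*The tree.* Cells at level $k\le L$ have size $\lfloor n/2^k\rfloor$ or $\lceil n/2^k\rceil$. Their boundaries are within $L$ of the points $in/2^k$. Let $\Delta_Br$ be the increment of $r$ across $B$. Then
$$2^{-k}\chi_k(\nabla r)=N\sum_{B\text{ at level }k}\omega_B(\Delta_Br)^2,\qquad \omega_B=1+O(2^k/n),\quad \tfrac14\le\omega_B\le2. \tag{5}$$

Let $V_k(h)$ be the sum of the squared increments of $h$ over the dyadic intervals of length $2^{-k}$. Then $V_0=0$ and $2V_{k+1}=V_k+\sum_{|J|=2^{-k}}\gamma_J^2$. Hence $\mathcal E(h)=\sum_{k\ge1}V_k(h)$.

Put $c_k(a)=\operatorname{dist}(2^ka,\mathbb Z)$, so that $c_{k+1}=\min(2c_k,1-2c_k)$. We have
$$c_k^2\le\tfrac19+\tfrac13\big[(c_{k+1}-\tfrac23)^2-(c_k-\tfrac23)^2\big].$$
This is an equality if $c_k\ge1/4$, and it reduces to $4c_k\le1$ otherwise. Summing,
$$\sum_{k<p}c_k(a)^2\le\frac p9+\frac4{27}\qquad\text{for all }a\text{ and }p. \tag{6}$$

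Finally, let $J_k$ be the dyadic interval of length $2^{-k}$ containing $1/3$, and define
$$\psi_p(u)=\sum_{k<p}c_k(u)\mathbf 1_{J_k}(u).$$
Its coefficients $\gamma_J$ equal $1$ for $J=J_0,\dots,J_{p-1}$ and vanish otherwise. Thus $\mathcal E(\psi_p)=p$, $\psi_p(1/3)=p/3$ and $\|\psi_p'\|\le2^p$.

### A.2 Upper bounds for the power

We first couple the labels under an alternative with null labels. Put $\tau_n=\sqrt{(n-1)N}/n=\kappa\alpha(1-\alpha)$.

**Lemma 1** *Let $\int_0^1g=0$ and $\|g\|\le\varepsilon$, and let the samples have densities $1+(1-\alpha)g$ and $1-\alpha g$. On a suitable space there are uniform order statistics $U=(U_1,\dots,U_n)$, an independent vector $\eta^0$ with the null law, and an event $\mathcal G$ of high probability, with the following properties. On $\mathcal G$, $U$ is the ordered pooled sample and*
$$\eta=\eta^0+\tau_n\,g(U)+z .$$
*For every positive semidefinite $Q$, possibly depending on $U$, with $Q\mathbf 1=0$ and $\operatorname{tr}Q\le m$, we have $\mathbb E[Q(z)\mathbf 1_{\mathcal G}]\le C\varepsilon m$.*

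*Proof.* Write the densities as $(1-\varepsilon)+\varepsilon f_1$ and $(1-\varepsilon)+\varepsilon f_2$, where $f_1=1+(1-\alpha)g/\varepsilon$ and $f_2=1-\alpha g/\varepsilon$. Call an observation marked if it is drawn from $f_1$ or $f_2$. The numbers of marked $X$'s and $Y$'s are independent binomials.

Replace this pair by the first two coordinates of a multinomial vector with parameters $(n;\alpha\varepsilon,(1-\alpha)\varepsilon,1-\varepsilon)$. The laws $\mathrm{Bin}(k,\varepsilon)$ and $\mathrm{Poisson}(k\varepsilon)$ are within $\varepsilon$ in total variation (Barbour and Hall, 1984). Comparing both pairs with the same two independent Poisson variables shows that the replacement costs at most $3\varepsilon$. Let $\mathcal G$ be the event that the pairs agree under an optimal coupling and that at most $\min(n_1,n_2)$ observations are marked.

After the replacement, positions and marks are those of $n$ independent observations, and the positions are uniform. Given the ordered positions $U$, the marks are independent. Rank $i$ is a marked $X$ with probability $\alpha\varepsilon f_1(U_i)$, and a marked $Y$ with probability $(1-\alpha)\varepsilon f_2(U_i)$. These probabilities sum to $\varepsilon$. The unmarked ranks are labelled uniformly at random, subject to the totals $n_1,n_2$.

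Let $\mathcal A$ be the set of marked ranks, and let $\xi^0$ be an independent null label vector. We label $\mathcal A^c$ by starting from $\xi^0$ and switching a uniformly chosen minimal set of entries so as to obtain the right total. By exchangeability this gives the correct law. At most $|\mathcal A|$ entries are switched. With coordinatewise products,
$$\xi-\xi^0=\mathbf 1_{\mathcal A}(\xi-\alpha)-\mathbf 1_{\mathcal A}(\xi^0-\alpha)+f,$$
where $\pm f$ is the indicator of the switched set.

Condition on $U$. The first term has independent coordinates, with means $\alpha(1-\alpha)g(U_i)$ and variances at most $\varepsilon$. The second has second moment matrix at most $C\varepsilon I$. Given also $\mathcal A$, with $|\mathcal A|\le\min(n_1,n_2)$, exchangeability gives
$$\mathbb E\,ff^\top\preceq(2|\mathcal A|/n)\,I+\mathbf 1_{\mathcal A^c}\mathbf 1_{\mathcal A^c}^\top .$$
Finally $Q(\mathbf 1_{\mathcal A^c})=Q(\mathbf 1_{\mathcal A}-\varepsilon\mathbf 1)$ has mean at most $\varepsilon m$. Multiplying by $\kappa$ proves the lemma. ∎

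We use Lemma 1 as follows. Suppose that $m=O(L^2)$, and that a vector $\mu$, nonrandom or a function of $U$, satisfies
$$Q(\tau_ng(U)-\mu)=o_P(L^{-2}),\qquad Q(\mu)=O_P(1),\qquad |Q\mu|=o_P(1). \tag{7}$$
Since $Q(z)=O_P(L^{-3})$ and $Q(\eta^0+\mu)=O_P(L^2)$, the triangle inequality for the seminorm $Q(\cdot)^{1/2}$ gives $S=Q(\eta^0+\mu)+o_P(1)$. The cross term has conditional second moment at most $4|Q\mu|^2$. Hence
$$S=Q(\eta^0)+Q(\mu)+o_P(1). \tag{8}$$

Next we choose $g$. For $x\in\mathbb R^M$ let $g_x=\sum_{j\le M}x_j\varphi_j$, where $\varphi_j(u)=\sqrt2\cos(\pi ju)$, and let $h_x(u)=\int_0^ug_x$.

**Lemma 2** *Let $A$ be a positive definite $M\times M$ matrix. Every subspace of $\mathbb R^M$ of codimension at most $d<M$ contains some $x\ne0$ with*
$$x^\top Ax\le\pi^2H^{-2}\,\|h_x\|^2\operatorname{tr}A,\qquad\text{where } H=\sum_{d<j\le M}1/j .$$

*Proof.* Let $\Pi$ be the orthogonal projection on the subspace. Put $s(a)=(\sqrt2\sin\pi ja)_{j\le M}$ and $x_a=\Pi s(a)$. Since $\int_0^1s(a)s(a)^\top da=I$,
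$$\int_0^1x_a^\top Ax_a\,da\le\operatorname{tr}A,\qquad\int_0^1h_{x_a}(a)\,da=\sum_j\frac{\Pi_{jj}}{\pi j}\ge\frac H\pi .$$
The last step holds because the $\Pi_{jj}$ lie in $[0,1]$ and sum to at least $M-d$. By Jensen's inequality, the function $\pi^2H^{-2}h_{x_a}(a)^2\operatorname{tr}A-x_a^\top Ax_a$ has a nonnegative integral. It vanishes where $x_a=0$, and $x_a\neq0$ on a set of positive measure. So it is nonnegative at some $a$ with $x_a\ne0$. ∎

**Proof of Proposition 1.** Since $S_n\ge0$ and $Z$ is nondegenerate, $m=m_n$ is bounded away from zero. Put $u_i=(i-\frac12)/n$ and define the $n\times M$ matrices
$$\Phi_{ij}=\varphi_j(u_i)/\sqrt n,\qquad D_{ij}=(\varphi_j(U_i)-\varphi_j(u_i))/\sqrt n .$$
The columns of $\Phi$ are orthonormal.

Let $\rho=L/\sqrt n$. The event $\mathcal U=\{\max_i|U_i-u_i|\le\rho\}$ has high probability. On $\mathcal U$, Cauchy–Schwarz gives
$$|Dx|^2\le\frac\rho n\sum_i\int_{|u-u_i|\le\rho}g_x'(u)^2du\le3\rho^2\pi^2M^2|x|^2\le CL^{-18}|x|^2 .$$
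Therefore the matrix
$$A=\Phi^\top Q\Phi+L^3\,\mathbb E[D^\top QD\,\mathbf 1_{\mathcal U}]+\frac m{LM}\,I$$
has trace at most $(1+o(1))m$.

Take $d=L^3$. Apply Lemma 2 to the subspace of those $x$ for which $\Phi x$ is orthogonal to $d$ leading eigenvectors of $Q$, and rescale $x$ so that $\|h_x\|=\delta_n$. Since $H\sim\frac12\log n$, condition (2) gives
$$Nx^\top Ax\le t+o(1).$$

The last term of $A$ yields $|x|^2\le CLM/n$. Hence $\|g_x\|^2\le2M|x|^2\le CL^{-19}\le\varepsilon^2$, and Lemma 1 applies to $g=g_x$. This alternative is at Kolmogorov distance $\delta_n$.

Let $\mu=\tau_n\sqrt n\,\Phi x$, and note that $n\tau_n^2\le N$. The first term of $A$ gives $Q(\mu)\le t+o(1)$. The second gives $Q(\tau_ng(U)-\mu)=O_P(L^{-3})$. The choice of the subspace gives $|Q\mu|^2\le(m/d)\,Q(\mu)\to0$. Thus (7) holds, and (8) proves the proposition. ∎

**Proof of Proposition 5.** Use the same argument with $d=0$, replacing $\Phi^\top Q\Phi$ by its expectation in the definition of $A$. Now $\mathbb EQ(\mu)\to0$ and $|Q\mu|^2\le CQ(\mu)$, so (7) holds. By (8), $S_n=Q(\eta^0)+o_P(1)$. Labelling $U$ according to $\eta^0$ produces the two uniform samples. ∎

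**The upper bound in Proposition 3.** Take $h=(3\delta_n/K)\psi_K$ and $g=h'$. Then $\|h\|\ge\delta_n$ and $N\mathcal E(h)=9N\delta_n^2/K\to s$. The supremum and the total variation of $g$ are $O(\delta_nM/K)=o(\varepsilon)$, and $\int|g|\le3\delta_n$. Let $Q$ be the matrix of $T$ and let $\mu=\nabla h$.

We have $\tau_ng(U)-\mu=\nabla r$, where $r(b/n)=n^{-1}\sum_{i\le b}g(U_i)-h(b/n)$. Integration by parts against the uniform empirical process gives $\|r\|=O_P(\varepsilon/\sqrt n)$. The total variation of $r$ is $O_P(\delta_n)$. At each level, $\sum_B(\Delta_Br)^2$ is at most $2\|r\|$ times this total variation. So (1) and (5) give
$$Q(\nabla r)=O_P(LN\varepsilon\delta_n/\sqrt n)=o_P(L^{-2}).$$

Put $\nu_k=2^{-k}\chi_k(\mu)$. Moving the cell boundaries to the dyadic points changes each increment of $h$ by $O(\varepsilon L/n)$. Hence
$$\sqrt{\nu_k}=\big(1+O(2^k/n)\big)\sqrt{NV_k(h)}+O\big(\varepsilon L\sqrt{2^k/n}\big).$$
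Moreover $V_k(h)\le(3\delta_n/K)^2\min(1,2^{K-k})$. It follows that $\max_k\nu_k\to0$ and $Q(\mu)\to s$. Also
$$|Q\mu|^2\le\sum_{k<L}4^{-k}\chi_{k+1}(\mu)\le4\max_k\nu_k\to0 .$$
By (8), the power at this alternative tends to $\Pr(Z_T+s>q)$. ∎

### A.3 Two estimates under $H_1$

The levels beyond $K$ carry about half of the null mean of $T$. We must show that no alternative can lower their contribution appreciably. Let $\chi_k^*$ be the largest term in the sum defining $\chi_k$.

**Lemma 3** *Under any sequence of alternatives, with high probability,*
$$2^{-k}\chi_k\ge1+2^{-k}\chi_k^*-n^{-1/9}\qquad\text{for all }K<k\le L .$$

*Proof.* Let each of $n$ independent observations be an $X$ with probability $\alpha$ and a $Y$ otherwise, and keep the definition $\eta_i=\kappa(\xi_i-\alpha)$. The two-sample model is obtained by conditioning on $\sum\xi_i=n_1$, an event of probability at least $1/(n+1)$. On this event $|\eta|^2=n-1$. We may therefore work in the independent model, provided that each exceptional event has probability at most $e^{-L^2}$.

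In that model, condition on the position and label of the last observation of every cell of some level. The cells are then independent. Within each cell, the other observations form an ordered i.i.d. sample. Expectations below are conditional in this sense. Fix $k$ and put $c=n/2^k$.

*Case $c>n^{1/8}$.* Condition at level $k$, and let
$$Y_B=\min\big(\eta(B)^2/|B|,\,4L^2\big)-|B|^{-1}\sum_{i\in B}\eta_i^2 .$$
Put $b=|B|-1$, and let $\mu,\sigma^2$ be the mean and variance of the $b$ i.i.d. summands of $\eta(B)$. Write $\theta=\mathbb E\eta(B)=b\mu+O(1)$.

If $|\theta|\le L\sqrt b$, then $\mu^2\le CL^2/b$. By Hoeffding's inequality the truncation acts with probability at most $2e^{-L^2/C}$. So the first term of $Y_B$ has mean at least $\sigma^2-C/b$, and the second has mean at most $\sigma^2+CL^2/b$. If $|\theta|>L\sqrt b$, the first term is at least $L^2/8$ with probability at least $1/2$, while the second is bounded. In both cases $\mathbb EY_B\ge-CL^2/c$.

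Hoeffding's inequality now gives $\sum_BY_B\ge-C2^kL^2/c-CL^32^{k/2}$ outside an event of probability $e^{-L^2}$. When $|\eta|^2=n-1$,
$$\chi_k\ge\sum_BY_B+2^k(1-C/c)+\chi_k^*-4L^2 .$$
Since $2^k\ge M$, the claim follows.

*Case $c\le n^{1/8}$.* Condition at level $K$. For a level-$K$ cell $\bar B$ of size $b+1$, let
$$Y_{\bar B}=\sum_{B\subset\bar B}\frac{\eta(B)^2}{|B|}-\frac1c\sum_{i\in\bar B}\eta_i^2=\sum_{i\in\bar B}a_i\eta_i^2+\sum_{B\subset\bar B}\frac1{|B|}\sum_{i\ne i'\in B}\eta_i\eta_{i'} .$$
Here $B$ runs over cells at level $k$, and $a_i=1/|B|-1/c$ for $i\in B$. Number the ranks within $\bar B$ from $1$ to $b+1$.

The last cell contributes at least $-C$ to the double sum. Every other cell $B=\{i_1,\dots,i_2\}$ contributes a nonnegative mean. To see this, single out two of the $b$ i.i.d. observations and condition on the others, with ordered positions $y_1<\dots<y_{b-2}$, $y_0=-\infty$ and $y_{b-1}=\infty$. Both chosen observations have rank in $B$ exactly when both lie in $(y_{i_1-1},y_{i_2-1})$. The conditional mean of the product of their centred labels on this event is therefore a square.

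For the single sum, the location of the cell boundaries shows that sums of $a_i$ over intervals are $O(L)$. For $i\le b$, $\mathbb E\eta_i^2$ is the integral of a fixed bounded function against the $\mathrm{Beta}(i,b+1-i)$ density. Consecutive densities cross once, so their $L^1$ distance is
$$2\max_u\Pr(\mathrm{Bin}(b,u)=i)\le C\min(i,b-i)^{-1/2}.$$
The sequence $\mathbb E\eta_i^2$ thus has total variation $O(\sqrt b)$. Summation by parts gives $\mathbb EY_{\bar B}\ge-CL\sqrt b$.

Since $|Y_{\bar B}|\le Cb$ and $b\asymp n/M$, Hoeffding's inequality gives
$$\chi_k-|\eta|^2/c\ge-CL\sqrt{nM}-CLn/\sqrt M\ge-n^{3/4}L^7$$
outside an event of probability $e^{-L^2}$. Now $2^k\ge n^{7/8}$ and $\chi_k^*\le Cc$, and the claim follows. ∎

Let $\operatorname{osc}(r)$ be the largest oscillation of $r$ over a level-$K$ cell, both boundaries included. Put $\Omega=\sum_{K<k\le K'}2^{-k}\chi_k^*$. An initial segment of a level-$K$ cell is a union of at most two cells from each of the levels $K+1,\dots,K'$, and of a part of one level-$K'$ cell. That part changes $R$ by $O(1/(L\sqrt n))$. By (5) and Cauchy–Schwarz, deterministically,
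$$N\operatorname{osc}(R)^2\le C\,\Omega\log L+o(1). \tag{9}$$

**Lemma 4** *Suppose that $\|h\|\le L^2/\sqrt n$. One can construct a copy $R^0$ of $R$ under $H_0$, and a random function $\tilde h$ on the grid which is independent of $R^0$ and vanishes at $0$ and $1$, such that with high probability*
$$\|R-R^0-\tilde h\|\le L^2n^{-3/4},\qquad\|\tilde h\|\ge\|h\|-L^2n^{-3/4},\qquad\operatorname{osc}(R^0)\le L^6n^{-3/4}.$$

*Proof.* Generate the samples by applying $G_1^{-1}$ and $G_2^{-1}$ to two uniform samples. Let $R^0$ be the process $R$ of the uniform samples, and let $U^0_i$ be their pooled order statistics, which are independent of $R^0$. Let $\Gamma_1,\Gamma_2$ be their empirical distribution functions minus the identity, and put $\Gamma=\alpha\Gamma_1+(1-\alpha)\Gamma_2$.

With high probability $\|\Gamma_j\|\le L/\sqrt n$. For any given $w\ge n^{-1/2}$, Bernstein's inequality and a union bound show that, with high probability, the increments of $\Gamma_j$ over intervals of length at most $w$ are at most $C\sqrt{wL/n}$.

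The two empirical distribution functions are $G_j+\Gamma_j\circ G_j$. Evaluate them at the $i$th pooled observation $U_i$, where their weighted average is $i/n$. This gives $|G_j(U_i)-i/n|\le CL^2/\sqrt n$. Hence, with $\zeta=L^{3/2}n^{-3/4}$ and uniformly in $i$,
$$U_i=i/n-\Gamma(i/n)+O(\zeta),\qquad R(i/n)=h(U_i)+(\Gamma_1-\Gamma_2)(i/n)+O(\zeta).$$
The same formulas hold for $U_i^0$ and $R^0$, with $h=0$.

Set $\tilde h(i/n)=h(U_i^0)$ for $0<i<n$. The first two claims follow because $h$ is Lipschitz and the spacings of the $U_i^0$ are $O(\zeta)$. The third follows from the increment bound with $w=2/M$. ∎

### A.4 Lower bounds for the power

One lemma covers $T$, $T'$ and $S_n^*$. Consider an ℓ² statistic with null mean $m$, of the form
$$S=S^c(\eta)+S^f,\qquad S^c(x)=\sum_j\lambda_{n,j}\langle x,v_j\rangle^2,\qquad S^f=\sum_{K<k\le L}w_k2^{-k}\chi_k .$$
We assume the following, for some numbers $\Lambda=\Lambda_n\ge1$ and $w=w(n)>0$. In (iii) and (iv), $r$ is any function on the grid vanishing at $0$ and $1$, and the bounds are uniform in $r$.

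(i) The vectors $v_j$ are orthonormal and orthogonal to $\mathbf 1$. For fixed $j$ the entries of $v_j$ tend uniformly to zero. There are positive, square summable $\lambda_j$ with $\sum_j(\lambda_{n,j}-\lambda_j)^2\to0$.

(ii) We have $0\le w_k\le L^2$, and $w_k\ge w$ for $K<k\le K'$. Moreover $\Lambda m=O(L^2)$ and $\Lambda w/\log L\to\infty$.

(iii) $S^c(\nabla r)\le CL^2MN\|r\|^2$.

(iv) There are $a_j=a_j(r)\in[0,C]$ with $\sum_ja_j^2/\lambda_{n,j}\le\Lambda$ and
$$(1-o(1))\sqrt N\|r\|\le\sum_ja_j|\langle\nabla r,v_j\rangle|+C\sqrt N\operatorname{osc}(r).$$

**Lemma 5** *Under $H_0$, $S-m$ converges in law to $Z=\sum_j\lambda_j(W_j^2-1)$. Suppose that $N\delta_n^2/\Lambda\to t\in[0,\infty]$, and that $t=\infty$ or $\Lambda\to\infty$. Then $\liminf\beta_n(S,\delta_n)\ge\Pr(Z+t>q)$.*

*Proof.* The matrix of $S^f$ has Hilbert–Schmidt norm $O(L^2M^{-1/2})$. The null limit follows from (i), (4) and the permutation central limit theorem. In particular $m$ is bounded away from zero.

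Take any alternatives with $\|h\|\ge\delta_n$. Passing to subsequences, we consider two cases.

Suppose first that $\|h\|>L^2/\sqrt n$. Then $N\|R\|^2\ge L^4/C$ with high probability. On the event $S\le m+q$ we have $S^c(\eta)\le Cm$ and $w\Omega\le Cm$. By (iv), (9) and (ii), this forces $N\|R\|^2\le C\Lambda m=O(L^2)$. So the power tends to one.

Suppose now that $\|h\|\le L^2/\sqrt n$. Apply Lemma 4, and put $\eta^0=\nabla R^0$ and $\mu=\nabla\tilde h$. By (iii), $S^c(\eta-\eta^0-\mu)=O(L^{-4})$ with high probability. Since $m=O(L^2)$, the event $S\le m+q$ then implies
$$S':=S^c(\eta^0+\mu)+S^f\le m+q+o(1).$$

Fix $\theta\in(0,1)$ and an integer $J$. Split $S^c=S_1+S_2$ according to $j\le J$ or $j>J$. Correspondingly write $S'-m=D_1+D_2+D_3$, where each of $S_1(\eta^0+\mu)$, $S_2(\eta^0+\mu)$ and $S^f$ is centred at its null mean. We bound the three terms.

* By Lemma 3, $D_3\ge w\Omega-o(1)$ with high probability.

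* By (i), the matrix of $S_2$ has arbitrarily small Hilbert–Schmidt norm when $J$ and $n$ are large. Given $\mu$, the cross term in $S_2(\eta^0+\mu)$ has variance at most four times this norm times $S_2(\mu)$. By (4) and Chebyshev's inequality, for $J$ large, $D_2\ge(1-\theta)S_2(\mu)-\theta$ with probability at least $1-\theta-o(1)$.

* The term $D_1$ is bounded below, and it tends to infinity in probability on any events where $S_1(\mu)\to\infty$. Convergence to a normal law is uniform over convex sets (Ranga Rao, 1962). Translating a centred ellipsoid cannot increase its standard Gaussian measure (Anderson, 1955). Since $\mu$ is independent of $\eta^0$,
$$\Pr(D_1\le x)\le\Pr\Big(\sum_{j\le J}\lambda_j(W_j^2-1)\le x\Big)+o(1).$$

If $t>0$, fix $t'\in(0,t)$. In this case $N\delta_n^2\to\infty$. Apply (iv) to $\tilde h$. By Lemma 4, (9) and Cauchy–Schwarz, with high probability,
$$(1-o(1))\sqrt N\delta_n\le C_J\sqrt{S_1(\mu)}+\sqrt{\Lambda S_2(\mu)}+C\sqrt{\Omega\log L}+o(1).$$
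Let $\Theta_n\to\infty$ slowly enough. By (ii), with high probability at least one of
$$S_1(\mu)\ge\Theta_n,\qquad w\Omega\ge\Theta_n,\qquad S_2(\mu)\ge t'$$
holds. If $t=0$, take $t'=0$, so that the third inequality always holds.

The three bounds above now give
$$\limsup\Pr(S\le m+q)\le\theta+\Pr\Big(\sum_{j\le J}\lambda_j(W_j^2-1)\le q+\theta-(1-\theta)t'\Big).$$
Let $J\to\infty$, then $\theta\to0$, then $t'\to t$. ∎

**The statistics $T$ and $T'$.** Both have the form $\sum_{k=1}^Lw_k2^{-k}\chi_k$ with $1\le w_k\le L$. Let $S^c$ be the sum over $k\le K$. For each cell at a level $k<K$, let $v_j$ be the unit vector which is supported on the cell, constant on its two children, and orthogonal to $\mathbf 1$. Order these vectors by level. The corresponding eigenvalue is $\lambda_{n,j}=\sum_{k<i\le K}w_i2^{-i}$. Condition (i) follows by dominated convergence, and (iii) follows from (5).

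For (iv), choose a level-$K$ boundary $b$ with $|r(b/n)|\ge\|r\|-\operatorname{osc}(r)$. Let $a$ be the corresponding multiple of $1/M$. Since $\mathbf 1_{[1,b]}$ is constant on level-$K$ cells and $\nabla r\perp\mathbf 1$,
$$\sqrt N\,r(b/n)=(n-1)^{-1/2}\sum_j\langle v_j,\mathbf 1_{[1,b]}\rangle\langle\nabla r,v_j\rangle .$$
At each level $k$ at most one term is nonzero. The absolute value of its coefficient is $a_j=2^{-k/2}\big(c_k(a)+O(LM/n)\big)$.

For $T$ we have $\lambda_{n,j}=2^{-k}(1-2^{k-K})$. By (6), condition (iv) holds with $\Lambda=K/9+C\sim L/18$. Condition (ii) holds with $w=1$ and $m=L$. Lemma 5 completes the proof of Proposition 3.

For $T'$ we have $\lambda_{n,j}\ge w_{k+1}2^{-k-1}$ and $\sum_{k\le K}1/w_k\le C$. So (iv) holds with $\Lambda$ constant. Condition (ii) holds with $w=L$ and $m=\sum_kw_k(1-2^{-k})\sim L^2$. Lemma 5 with $t=\infty$ proves Proposition 2(b). ∎

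**The statistic $S_n^*$.** Put $M'=LM$ and $\Lambda_0=\log^2n/(4\pi^2m_n)$, so that $\Lambda_0\to\infty$. For $j\le M'$ let
$$v_j(i)=\varphi_j(u_i)/\sqrt n,\qquad\lambda_{n,j}=\lambda_j\mathbf 1_{j\le d}+\min\big(\rho/j,\ \Lambda_0^{-1/2}j^{-3/4}\big).$$
Here $d\le L$ tends to infinity so slowly that $\sum_{j\le d}\lambda_j=o(m_n)$. Take $w_k=w=m_n/L$ for $K<k\le K'$, and $w_k=0$ beyond $K'$.

The null mean is at most $\rho(1+\log M')+o(m_n)$. We can therefore choose $\rho\sim m_n/\log M'$ so that it is at most $m_n$. Adding a nonnegative multiple of the constant $|\eta|^2$ then makes it exactly $m_n$, without changing the centred statistic. Condition (i) is clear.

Expand $r(b/n)=\sum_{0<j<n}\hat r_j\sqrt2\sin(\pi jb/n)$. Then $\sum\hat r_j^2\le\|r\|^2$ and, uniformly in $j\le M'$,
$$\langle\nabla r,v_j\rangle=2\sqrt{n(n-1)N}\,\sin\Big(\frac{\pi j}{2n}\Big)\hat r_j=(1+o(1))\sqrt N\,\pi j\,\hat r_j .$$
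Since $\max_jj^2\lambda_{n,j}\le CL^2M$, condition (iii) holds.

For (iv), let $b$ maximise $|r(b/n)|$, and extend $r$ to an odd function of period 2. The Fejér mean
$$\sum_{j<M'}(1-j/M')\,\hat r_j\sqrt2\sin(\pi jb/n)$$
is an average of $r$ with nonnegative weights. The total weight of the points farther than $1/(2M)$ from $b/n$ is $O(M/M')=O(1/L)$. So this mean is within $C\operatorname{osc}(r)+C\|r\|/L$ of $r(b/n)$. We may thus take $a_j=(1+o(1))\sqrt2\,|\sin(\pi jb/n)|/(\pi j)$.

Young's inequality $\sum_{j\le p}\cos(jx)/j\ge-1$ gives $\sum_{j\le M'}2\sin^2(\pi jb/n)/j\le\log M'+2$. Also $1/\lambda_{n,j}\le j/\rho+\Lambda_0^{1/2}j^{3/4}$. Therefore
$$\sum_j\frac{a_j^2}{\lambda_{n,j}}\le(1+o(1))\frac{\log M'}{\pi^2\rho}+C\Lambda_0^{1/2}=(1+o(1))\Lambda_0 .$$
So (iv) holds with $\Lambda\sim\Lambda_0$. Condition (ii) holds because $\Lambda w\asymp L$ and $\Lambda m_n=O(L^2)$. Lemma 5 and Proposition 1 together prove Proposition 2(a). ∎

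### A.5 The limit of $T/N$ under $H_1$

In this subsection we prove Proposition 4, and $\alpha$ is again the limit of $\alpha_n$. By the Glivenko–Cantelli theorem, $R\to h$ uniformly, almost surely. By (5), $2^{-k}\chi_k/N$ tends to $V_k(h)$. It is also at most $C2^{-k}$, because $R$ is $C$-Lipschitz. Dominated convergence in (1) gives $T/N\to\mathcal E(h)$.

Fix $a$ with $|h(a)|=\|h\|$. Let $\gamma_k$ be the coefficient of a nested sequence of dyadic intervals of length $2^{-k}$ containing $a$, and write $c_k=c_k(a)$. Let $d_k$ be $h(a)$ minus the linear interpolant of $h$ on the $k$th interval, evaluated at $a$. Then
$$d_0=h(a),\qquad d_{k+1}=d_k-c_k\gamma_k,\qquad|d_k|\le C2^{-k}.$$

(a) By (6) and Cauchy–Schwarz,
$$\|h\|\le C2^{-p}+\big((p/9+4/27)\,\mathcal E(h)\big)^{1/2}.$$
Taking $p=\lceil\log_2(1/\delta)+\log\log(1/\delta)\rceil$ gives the lower bound. For the upper bound take $h=3\delta\psi_p/p$ with $p=\lfloor\log_2(1/\delta)\rfloor$. For small $\delta$ we have $\|h'\|\le1$, so $h$ defines an alternative. It satisfies $\|h\|\ge\delta$ and $\mathcal E(h)=9\delta^2/p$.

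(b) Up to a change of sign, $h$ is concave. Concavity on the $k$th interval gives $0\le d_k\le(1-c_k)\gamma_k$. Hence
$$3(d_k^2-d_{k+1}^2)=3c_k\gamma_k(2d_k-c_k\gamma_k)\le3c_k(2-3c_k)\gamma_k^2\le\gamma_k^2 .$$
Summing over $k$ gives $\mathcal E(h)\ge3\|h\|^2$, that is, $e\ge3/4$.

For sharpness, let $\psi$ be Lipschitz on $[0,1]$, positive inside, and zero at both ends. The solution of $F_0'=\psi(F_0)$ with $F_0(0)=1/2$ is a distribution function. Its density $f$ satisfies $(\log f)'=\psi'(F_0)$ almost everywhere.

Take $F_X=F_0(\cdot+\theta)$ and $F_Y=F_0$, and let $\theta\downarrow0$. Then $h/\theta\to\psi$ uniformly. The likelihood ratio is $1+O(\theta)$, so the functions $h/\theta$ are uniformly Lipschitz. By dominated convergence,
$$e\to\mathcal E(\psi)/(4\|\psi\|^2). \tag{10}$$
Let $\psi$ be the tent of height 1 with apex at $1/3$. Then $f$ is an asymmetric Laplace density, which is log-concave. The nonzero coefficients of $\psi$ are $\frac32\,2^{-k}$ for $k\ge0$. So $\mathcal E(\psi)=3$, and the limit in (10) is $3/4$.

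(c) The function $|F_X-F_Y|$ is largest midway between the two centres, and this point is the median of $F$. So $\gamma_{[0,1]}^2=4\|h\|^2$, and $e\ge1$.

(d) The function $\psi_p$ is piecewise linear. Its knots are the midpoints of $J_0,\dots,J_{p-1}$, which approach $1/3$ from alternate sides. Its values $y_k$ at these knots satisfy $y_k=(y_{k-1}+y_{k-2}+1)/2$, with $y_{-1}=y_{-2}=0$. By induction $0<y_k-y_{k-1}\le1/2$. So $\psi_p$ is unimodal, and so is the corresponding density $f$. The limit in (10) is at most $9/(4p)$, and $p$ is arbitrary. ∎
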